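\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{parskip}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Egood}{\calE^{\mathrm{good}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Instance-Optimal Learning in Adversarially Batched Bandits}
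\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study stochastic bandits in the adversarially batched model of Qiao and Wu, where the environment dictates when the learner sees its rewards. Known bounds are worst-case statements in terms of the growth ratio $\alpha$ of the batches. We give an explicit recursion that describes what is achievable on \emph{each instance} under \emph{each batch structure}, up to a polylogarithmic factor in the confidence radius that it uses. It yields both the optimal cumulative regret and the distribution of the best possible recommendation after every batch. The lower bounds hold for learners that know the batch structure and know the means up to a permutation. For simple regret, one learner that knows neither essentially matches all of them once each batch is lengthened by a polylogarithmic factor. For cumulative regret over $T$ rounds, not knowing the batch structure can cost a factor of $\widetilde\Omega(T^{1/4})$. Finally, bounded $\alpha$ does not make batching free: with updates at times $1,2,4,\ldots$, finding the best of $N$ arms can take $\widetilde\Theta(2^{\sqrt{2\log_2N}})$ times as many samples.
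\end{abstract}

\section{Introduction}
A bandit learner is efficient because it stops sampling an arm soon after the arm proves inferior. This requires timely feedback, and the timing is often decided by someone else, such as a review board or a deployment calendar. Qiao and Wu~\cite{QW26} formalized this situation as \emph{adversarially batched online learning}. For stochastic bandits, they summarized a batch structure by the largest ratio $\alpha$ between a batch and the history before it. They proved regret bounds of $\widetilde\calO(\alpha^2\sum_k\Delta_k^{-1})$ and $\widetilde\calO(\sqrt{\alpha NT})$, together with lower bounds on specially constructed instances.

This work takes up the question behind such bounds: \emph{given an instance and a batch structure, how well can one learn?} The ratio $\alpha$ cannot answer it. A long batch is harmless if the contest among the arms was settled just before it, and very costly if the contest was almost settled.

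The difficulty is that the effects of the batches compound. The arms ruled out by one batch determine how concentrated the next batch can be, and hence which arms that batch rules out. The learner also has many options. It may ignore most arms, study a few of them deeply, or decline to explore in an expensive batch. A matching lower bound has to cover all of these strategies over arbitrarily many batches, on an instance that we do not get to design.

Our contributions are listed below. Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:results} gives the formal statements.
\begin{itemize}
\item We define a deterministic recursion that turns an instance and a batch structure into integers $K_0\ge K_1\ge\cdots$. The best arm that one can choose after batch $j$ is essentially a uniformly random arm among the top $K_j$. The optimal cumulative regret is given by a fixed-point condition on the same recursion.
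\item For simple regret, we give one batch-oblivious learner that is optimal on all instances, all batch structures and all update points at once, given polylogarithmically longer batches. For cumulative regret, we separate batch-oblivious from batch-aware learners by a polynomial factor.
\item We show that best-arm identification is governed by a sum of logarithms of the batch lengths. As a consequence, even the doubling structure, which has $\alpha=1$, carries a super-polylogarithmic price.
\end{itemize}

\subsection{Problem Setup}\label{sec:setup}
\noindent\textbf{Batches and Instances.}~
Following~\cite{QW26}, a \emph{batch structure} is a sequence $\calB=(b_1,\ldots,b_B)$ of positive integers. Its update points are $t_j=b_1+\cdots+b_j$, its horizon is $T=t_B$, and its hardness is $\alpha=\max\{b_1,\max_{j\ge2}b_j/t_{j-1}\}$.

An \emph{instance} $\mu$ consists of $N\ge2$ Bernoulli arms with means $\mu_1\ge\cdots\ge\mu_N$ and gaps $\Delta_k=\mu_1-\mu_k$. Thus arm $k$ is the arm of rank $k$. The learner addresses the arms through labels, which are assigned by a hidden uniformly random permutation. Our lower bounds hold for every \emph{regular} instance, meaning that all means lie in $[1/4,3/4]$. Our upper bounds hold for all instances, and extend to arbitrary rewards in $[0,1]$ by randomized rounding.

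\noindent\textbf{Learners.}~
For $0\le j\le B$, a \emph{choice after batch $j$} is an arm $J\in[N]$ whose label the learner computes from its internal randomness and the rewards of the first $j$ batches. Each arm $I_t$ pulled in batch $j+1$ must be such a choice. The learner may also recommend such an arm $J$, whose \emph{simple regret} is $\E[\Delta_J]$. The \emph{cumulative regret} is $\Reg=\sum_{t=1}^T\Delta_{I_t}$.

A \emph{batch-aware} learner knows $\calB$ in advance, while a \emph{batch-oblivious} learner discovers each update point when it arrives. We call a learner \emph{informed} if it is batch-aware and also knows $\mu$, so that only the labels are hidden. Let $\OPT(\mu,\calB)$ be the least expected cumulative regret of an informed learner.

\noindent\textbf{Parameters.}~
Throughout, $\eta\in(0,1/2]$ is an accuracy parameter, $L\ge\ln(NT/\eta)$ is an integer, and
\[
\kappa\coloneqq CL^4/\eta^3
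\]
for a sufficiently large universal constant $C$. Note that $L\ge2$. A tilde hides factors polylogarithmic in $NT$, and $x_+=\max\{x,0\}$. To avoid division by zero, we pad the gaps:
\[
d_k\coloneqq\Delta_k+1/T,\qquad D(m)\coloneqq d_1+\cdots+d_m,\qquad\bar d(m)\coloneqq D(m)/m.
\]
Then $\sum_td_{I_t}=\Reg+1$.

\subsection{Our Results}\label{sec:results}

\subsubsection{A Characterization for Every Instance and Batch Structure}
For $s\ge0$, let
\[
F_i(s)\coloneqq\bigl|\{k\in[N]:\mu_k\ge\mu_i-s^{-1/2}\}\bigr|,
\]
where $0^{-1/2}=\infty$. This counts the arms that $s$ samples do not show to be worse than arm $i$. It is non-increasing in $s$, and $i\le F_i(s)\le N$.

\begin{definition}\label{def:recursion}
Fix a \emph{speed} $\lambda>0$ and a \emph{budget} $R\in(0,\infty]$. For each $i\in[N]$, set $S^i_0=0$ and
\begin{equation}\label{eq:recursion}
f^i_j\coloneqq F_i(S^i_j),\qquad
S^i_j\coloneqq\min\left\{S^i_{j-1}+\frac{\lambda i\,b_j}{f^i_{j-1}},\ \frac{\lambda i\,R}{D(f^i_{j-1})}\right\}.
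\end{equation}
We write $S^i_j(\lambda,R)$ and $f^i_j(\lambda,R)$ when the parameters matter, and define
\[
K_j(\lambda,R)\coloneqq\min_{i\in[N]}f^i_j,\qquad
\Phi_\lambda\coloneqq\inf\Bigl\{R>0:\ \sum_{j=1}^Bb_j\,\bar d\bigl(K_{j-1}(\lambda,R)\bigr)\le R\Bigr\}.
\]
\end{definition}

To read~\eqref{eq:recursion}, take $\lambda=1$ and imagine running successive elimination on a random $1/i$ fraction of the arms. The best of them has rank about $i$, and $S^i_j$ is the number of samples per surviving arm. About $f^i_{j-1}/i$ arms share batch $j$, which explains the first term. Sampling each of them $S$ times costs about $S\cdot D(f^i_{j-1})/i$ in regret, which explains the second. Changing the speed from $1$ to $\lambda$ has the same effect on $K_j$ and $\Phi$ as dividing the confidence radius $s^{-1/2}$ by $\sqrt\lambda$.

By induction, $S^i_j$ is non-decreasing in each of $j$, $\lambda$ and $R$. In particular, every $R>\Phi_\lambda$ satisfies the inequality that defines $\Phi_\lambda$. Also, $\Phi_\lambda\ge1$.

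A uniformly random arm among the top $K$ has rank above $m$ with probability $(1-m/K)_+$. Our main theorem says that this distribution, with $K=K_j$, can be achieved and cannot be beaten.

\begin{theorem}\label{thm:main}
Fix an instance $\mu$, a batch structure $\calB$ and a budget $R\in[1,\infty]$. The following hold for all $0\le j\le B$ and $m\in[N]$.
\begin{enumerate}
\item The recommendation $J_j$ of Algorithm~\ref{alg:main} after batch $j$ satisfies
\[
\Pr[J_j>m]\le\Bigl(1-\frac m{K_j(1/\kappa,R)}\Bigr)_++e^{-2L}.
\]
If $R>\Phi_{1/\kappa}$, the algorithm also has $\E[\Reg]+1\le(1+\eta)R$.
\item Suppose that $\mu$ is regular. For every informed learner with $\E[\Reg]+1\le R$, every choice $J$ after batch $j$ satisfies
\[
\Pr[J>m]\ge(1-\eta)\Bigl(1-\frac m{K_j(\kappa,R)}\Bigr)_+.
\]
\end{enumerate}
\end{theorem}

We prove the two points in Sections~\ref{sec:upper} and~\ref{sec:lower}. As $R$ varies, they also describe the trade-off between the cumulative regret and the quality of the recommendations.

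\subsubsection{Cumulative Regret}
\paragraph{Batch-Aware Setting.}
The quantity $\Phi$ is the optimal regret, up to the choice of speed.

\begin{theorem}\label{thm:regret}
For every regular instance and every batch structure,
\[
(1-\eta)\,\Phi_\kappa\ \le\ \OPT(\mu,\calB)+1\ \le\ (1+\eta)\,\Phi_{1/\kappa}.
\]
\end{theorem}

\begin{example}
Suppose that $A$ arms are optimal and the others have gap $\Delta$. Then $\Phi_\lambda=1+\frac{N-A}N\Delta\,t^*$, where $t^*$ is the first update point exceeding $N/(\lambda A\Delta^2)$, or $T$ if there is none. With unit batches and $\Delta\approx\sqrt{N/(AT)}$, this agrees with the minimax rate $(N-A)\sqrt{T/(NA)}$ of~\cite{JDZ26}.
\end{example}

\begin{remark}
The logarithmic slack is in the speed. Since $\Phi_\lambda$ may jump as $\lambda$ varies, the two sides of Theorem~\ref{thm:regret} need not be within a polylogarithmic factor of each other. The optimal regret is itself this sensitive. With two arms and $\calB=(b_1,T-b_1)$, it falls from $\Omega(T\Delta_2)$ to $\widetilde\calO(1/\Delta_2)$ when $b_1\approx\Delta_2^{-2}$ is multiplied by $\calO(\log T)$.
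\end{remark}

\paragraph{Batch-Oblivious Setting.}
The learner behind Theorem~\ref{thm:regret} uses $\mu$. Some knowledge of this kind is needed even without batches, because no learner adapts optimally to an unknown number of optimal arms~\cite{ZN20,JDZ26}. For learners that know neither $\mu$ nor $\calB$, the relevant quantity comes from the case $i=1$ of the recursion:
\[
U_\lambda(\mu,\calB)\coloneqq\sum_{j=1}^Bb_j\,\Delta_{f^1_{j-1}(\lambda,\infty)}.
\]
Let $\mu^x$ be the instance obtained from $\mu$ by adding $x$ to $\mu_1$.

\begin{theorem}\label{thm:local}
There is a batch-oblivious learner, depending only on $N$ and $L$, whose expected regret is at most $U_{1/\kappa}(\mu,\calB)+1$ for all $\mu$ and $\calB$. Conversely, if all means lie in $[1/4,1/2]$, then
\[
U_{4\kappa}(\mu,\calB)\le1+4L\sup_{0<x\le1/4}\OPT(\mu^x,\calB).
\]
\end{theorem}

Thus, up to the speed and a logarithmic factor, $U$ is the smallest valid regret bound among those that do not grow when the best arm improves. When the best arm is unique, this class contains all bounds of the forms studied in~\cite{GHRZ19,QW26}.

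For their three adversarial problems, Qiao and Wu remove the need to know $\calB$ by a doubling trick. Algorithm~\ref{alg:main} depends on the future batches only through the number $R$, so one might hope for a similar trick here. None exists.

\begin{proposition}\label{prop:oblivious}
For arbitrarily large $T$, there are a regular instance $\mu$ and two batch structures of horizon $T$ with the following property. Every batch-oblivious learner, even one that knows $\mu$ and $T$, has expected regret $\widetilde\Omega(T^{1/4})\cdot(\OPT+1)$ on one of the two structures.
\end{proposition}

Both statements are proved in Appendix~\ref{app:oblivious}.

\subsubsection{Simple Regret and Best-Arm Identification}
\paragraph{One Learner for All Instances.}
With $R=\infty$, Algorithm~\ref{alg:main} uses neither $\mu$ nor $\calB$. We compare it with informed learners by giving it the structure $c\calB=(cb_1,\ldots,cb_B)$, which has longer batches but no additional updates.

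\begin{theorem}\label{thm:universal}
For all $N$, $T$, $\eta$ and $\delta\in(0,1)$, there are an integer $c=\calO(\eta^{-6}\log^8\frac{NT}{\eta\delta})$ and a batch-oblivious learner with the following property. Let $\mu$ be regular, let $\calB$ have horizon at most $T$, and let $J$ be a choice after batch $j$ of any informed learner on $\calB$. Then the recommendation $J_j$ of our learner on $c\calB$ satisfies
\[
\Pr[J_j>m]\le\frac{\Pr[J>m]}{1-\eta}+\delta\quad\text{for all }m\in[N].
\]
In particular, $\E[\Delta_{J_j}]\le\E[\Delta_J]/(1-\eta)+\delta$.
\end{theorem}

\paragraph{The Capacity of a Batch Structure.}
The usual complexity of finding the best arm is $H(\mu)=\max_{k\ge2}k/\Delta_k^2$~\cite{ABM10}. Evaluating the recursion over all instances of a given complexity leads to
\[
\Capa_\calB(z)\coloneqq\sum_{j=1}^B\ln\Bigl(1+\frac{b_j}z\Bigr),
\]
which, unlike $\alpha$, does not depend on the order of the batches.

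\begin{theorem}\label{thm:capacity}
Let $H\ge4N$, and let $\calB$ be any batch structure.
\begin{enumerate}
\item If $\Capa_\calB(2\kappa H)>\ln N$, then on every instance with $H(\mu)\le H$, Algorithm~\ref{alg:main} with $R=\infty$ has $\Pr[J_B=1]\ge1-e^{-2L}$.
\item If $\Capa_\calB(H/(2\kappa))\le\ln(N/2)$, then on some instance with $H(\mu)=H$, every pull and every recommendation of every informed learner is suboptimal with probability at least $(1-\eta)/2$.
\end{enumerate}
\end{theorem}

With unit batches, the threshold is $T=\widetilde\Theta(H)$. With geometric batches, it is much larger.

\begin{corollary}\label{cor:doubling}
Let $\alpha\ge1$ be an integer, let $N\ge150$ and $H\ge4N$, and put $\Pi\coloneqq\exp\sqrt{2\ln(1+\alpha)\ln N}$. Point~1 of Theorem~\ref{thm:capacity} applies to every structure of hardness at most $\alpha$ with $T\ge4\kappa H\Pi$. Point~2 applies to the structure $t_j=(1+\alpha)^{j-1}$ whenever $T\le H\Pi/(300(1+\alpha)\kappa)$.
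\end{corollary}

For $\alpha=1$, we have $\Pi=2^{\sqrt{2\log_2N}}$. Qiao and Wu showed that $\alpha=\calO(1)$ preserves the standard regret rates up to logarithms. Corollary~\ref{cor:doubling} shows that it preserves neither the sample complexity of identification nor the classical $\widetilde\calO(H)$ bound on the number of suboptimal pulls. The proofs are in Appendix~\ref{app:identification}.

\subsection{Related Work}
\noindent\textbf{Batched and Delayed Bandits.}~
The model, the parameter $\alpha$ and the distinction between aware and oblivious learners are due to~\cite{QW26}. Earlier work lets the learner design the batches~\cite{PRCS16,GHRZ19,EKMM21}. The lower bound in~\cite[Lemma~2]{GHRZ19} applies to any fixed structure, but only to instances whose nonzero gaps are all of the same order. Bounds for delayed feedback~\cite{JGS13,SLAM25} depend on the largest number of missing observations, which is of order $T$ for geometric batches. To our knowledge, no earlier result gives matching bounds for arbitrary pairs of an instance and a batch structure.

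\noindent\textbf{Identification with Few Rounds.}~
Round elimination gives worst-case trade-offs between rounds and samples~\cite{AAAK17,TZZ19}. The instance in Theorem~\ref{thm:capacity}, whose complexity is spread evenly over all scales, is of the kind used in~\cite{TZZ19}. When the learner chooses the batch sizes, Jin, Zhang and Zhou~\cite{JZZ25} bound the number of batches from above by an instance-dependent recursion, which is the closest precedent for~\eqref{eq:recursion}. Tuynman and Degenne~\cite{TD25} bound that number from below. These works do not treat imposed batches or cumulative regret.

\noindent\textbf{Instance Optimality.}~
Averaging over the labels is the standard benchmark in sequential best-arm identification~\cite{CLQ17,SJR17}, where the gap-entropy conjecture was recently resolved~\cite{AKL26,YZZ26}. Regret with known means was studied in~\cite{BPR13}. Lemma~\ref{lem:swap} is a multiplicative form of the swapping argument of Simchowitz, Jamieson and Recht~\cite{SJR17}. The comparison in Theorem~\ref{thm:universal} is a form of resource augmentation~\cite{KP00}.

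\noindent\textbf{Finding a Good Arm.}~
Our algorithm runs successive elimination~\cite{EMM06} on random subsets of geometrically varying sizes. This bracketing idea comes from~\cite{LJD18,KJ20,ZSSJ23}. Without batches, the upper bound of~\cite{ZSSJ23} essentially matches the lower bound of~\cite{KJ20} when the numbers of $\eps$-good and $\eps/2$-good arms are comparable. Theorem~\ref{thm:universal} needs no such condition and allows any batch structure. Unlike~\cite{ZSSJ23}, we do not study error exponents.

\section{Upper Bounds}\label{sec:upper}
We start with two facts that both proofs use. Since $1/T\le d_k\le2$, comparing each term after the first with a logarithm gives, for every $i\in[N]$,
\begin{equation}\label{eq:harmonic}
\sum_{k=i}^N\frac{d_k}{d_i+\cdots+d_k}\le1+\ln\frac{d_i+\cdots+d_N}{d_i}\le1+\ln(2NT)\le2L.
\end{equation}
Moreover, for every random arm $J$ and every $K\in[N]$,
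\begin{equation}\label{eq:tail}
\E[d_J]=d_1+\sum_{m<N}(d_{m+1}-d_m)\Pr[J>m],\qquad
\bar d(K)=d_1+\sum_{m<N}(d_{m+1}-d_m)\Bigl(1-\frac mK\Bigr)_+.
\end{equation}

\noindent\textbf{The Algorithm.}~
Let $M=8L$, $\Gamma=384L$ and $\rho(s)=2\sqrt{L/s}$. There is one \emph{bracket} for each power of two $r\le N$, so the number $P$ of brackets is at most $2L$. A bracket consists of \emph{slots}, each of which holds an arm and keeps its own samples. A slot with $s$ samples has lower and upper confidence bounds equal to its empirical mean minus and plus $\rho(s)$. These bounds are infinite when $s=0$.

Half of the slots are \emph{scouts} and half are \emph{candidates}. Only scouts set the elimination threshold, and the recommendation is taken from the candidates. This separation makes better arms more likely to be recommended, which lets us match the whole distribution in the lower bound.

Write $\sigma^r_j\coloneqq S^r_j(2/\kappa,R)$. In batch $j$, the slots of bracket $r$ are sampled only up to the quota
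\[
q^r_j\coloneqq\left\lfloor\Gamma\cdot\frac{2rR}{\kappa\,D(F_r(\sigma^r_{j-1}))}\right\rfloor.
\]
If $R=\infty$, all quotas are infinite and $\mu$ is not needed. Ties are broken by a fixed order of the slots and brackets. Sample counts include pulls whose rewards are still pending.

\begin{algorithm}[t]
\caption{Bracketed Elimination with Scouts}\label{alg:main}
\begin{algorithmic}[1]
\Require Number of arms $N$. Parameter $L$. Quotas $q^r_j$.
\State Give each bracket $r$ a set of $\lceil8MN/r\rceil$ scouts and equally many candidates, all live;
\State Fill every slot with an independent uniformly random arm;
\State $v^r_0\gets0$ for all $r$; $J_0\gets$ the arm of the first candidate of bracket $1$;
\For{each batch $j=1,2,\ldots$}
  \For{each round of the batch}
    \State $r\gets$ the next bracket in cyclic order; \Comment{the cycle continues across batches}
    \If{some live slot of bracket $r$ has fewer than $q^r_j$ samples}
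      \State Sample a live slot of bracket $r$ with the fewest samples;
    \Else
      \State Pull $J_{j-1}$ and discard the reward; \Comment{the bracket \emph{rests}}
    \EndIf
  \EndFor
  \For{each bracket $r$}
    \State $s^r_j\gets$ the fewest samples of any live slot;
    \State $\theta\gets$ the $M$-th largest lower bound among the live scouts;
    \State Remove every slot whose upper bound is below $\theta$; \Comment{at least $M$ scouts stay}
    \State $v^r_j\gets\max\{0,\theta-2\rho(s^r_j)\}$;
  \EndFor
  \State $J_j\gets$ the arm of the first live candidate in the bracket maximizing $v^r_j$ (any arm if none);
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The Good Event.}~
Draw the rewards of every slot in advance. Let $\nu_r$ be the $M$-th largest mean among the scouts of bracket $r$. The event $\Egood$ states that, in every bracket $r$:
\begin{enumerate}
\item[(a)] for every slot and $s\in[T]$, the average of its first $s$ rewards is within $\rho(s)$ of its mean;
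\item[(b)] $\nu_r\ge\mu_r$;
\item[(c)] some candidate has mean at least $\nu_r$;
\item[(d)] for every $m\in\{r,\ldots,N\}$, at most $36Mm/r$ slots hold arms of rank at most $m$.
\end{enumerate}

\begin{lemma}\label{lem:good}
$\Pr[\Egood]\ge1-e^{-2L}$.
\end{lemma}

The proof is in Appendix~\ref{app:good}. The next lemma shows that every bracket keeps up with the recursion.

\begin{lemma}\label{lem:progress}
On $\Egood$, the following hold for every bracket $r$ after every batch $j\ge0$. The bracket has a live candidate, all of its live slots have mean at least $v^r_j$, and $v^r_j\ge\mu_r-(\sigma^r_j)^{-1/2}$.
\end{lemma}

\begin{proof}
We drop the superscript $r$ and set $s_0=0$.

\noindent\textbf{Elimination is accurate.}~
By~(a), the threshold $\theta$ never exceeds $\nu_r$, so no slot of mean at least $\nu_r$ is ever removed. By~(c), a candidate therefore stays live. The $M$ best scouts also stay live, so after batch $j\ge1$ we have $\theta\ge\nu_r-2\rho(s_j)\ge\mu_r-2\rho(s_j)$. Every surviving slot has mean at least $\theta-2\rho(s_j)$, and hence at least $v_j$. Furthermore,
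\begin{equation}\label{eq:score}
v_j\ge\mu_r-\sqrt{\Gamma/(2s_j+4)}.
\end{equation}
Indeed, the square root is at least $4\rho(s_j)$ if $s_j\ge1$, and at least $1$ if $s_j=0$. It remains to prove that
\begin{equation}\label{eq:keepup}
\Gamma\sigma_j\le2s_j+4.
\end{equation}

\noindent\textbf{Charging the rounds.}~
Let $A(s)\coloneqq\frac{36M}rF_r((2s+4)/\Gamma)$. By~\eqref{eq:score} and~(d), at most $A(s_{h-1})$ slots are live during batch $h$. Charge $1/A(s_{h-1})$ to every round of batch $h$. The charges are at most $1$. They are non-decreasing in time because $s_h$ is non-decreasing.

Let \emph{sweep $z$} consist of the pulls that raise the sample count of a slot of this bracket from $z-1$ to $z$. These pulls go to distinct slots, so those in the first batch that meets the sweep have total charge at most $1$. If the sweep continues in a later batch $h$, then $s_{h-1}=z-1$, because a least-sampled slot is always chosen. So there are at most $A(z-1)$ pulls of the sweep in later batches, each charged $1/A(z-1)$. Every sweep therefore has total charge at most $2$.

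\noindent\textbf{The induction.}~
Inequality~\eqref{eq:keepup} holds for $j=0$. Assume that it holds before batch $j$. Let $a\le j$ be the last batch up to $j$ in which the bracket rested, or $a=0$ if there is none. If $a\ge1$, then $s_a\ge q_a$, and the second term of~\eqref{eq:recursion} gives $\Gamma\sigma_a\le s_a+1$. This is also true for $a=0$.

In batches $a+1,\ldots,j$, each round of the bracket belongs to one of the sweeps $s_a+1,\ldots,s_j+1$. These rounds have total charge at most $2(s_j-s_a+1)$. The bracket owns every $P$-th round, and any other round is charged no more than the next round of the bracket. Fewer than $P$ rounds of these batches have no such next round within them. Hence
\[
\sum_{h=a+1}^j\frac{b_h}{A(s_{h-1})}\le P\bigl(2(s_j-s_a)+3\bigr).
\]
The induction hypothesis gives $F_r(\sigma_{h-1})\ge rA(s_{h-1})/(36M)$ for $h\le j$. Therefore,
\[
\Gamma\sigma_j\le\Gamma\sigma_a+\Gamma\sum_{h=a+1}^j\frac{2rb_h}{\kappa F_r(\sigma_{h-1})}
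\le s_a+1+\frac{72MP\Gamma}\kappa\bigl(2(s_j-s_a)+3\bigr).
\]
Since $72MP\Gamma=\calO(L^3)$ is at most $\kappa$, this proves~\eqref{eq:keepup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Point 1)]
Evaluate $S^i_j$, $f^i_j$ and $K_j$ at $(1/\kappa,R)$.

\noindent\textbf{The recommendation is among the top $K_j$.}~
Fix $i$, and let $r$ be the bracket with $r\le i<2r$. Since $F_r\le F_i$ and $2r\ge i$, induction on~\eqref{eq:recursion} gives $\sigma^r_j\ge S^i_j$. On $\Egood$, Lemma~\ref{lem:progress} shows that $J_j$ comes from a candidate and that
\[
\mu_{J_j}\ge v^r_j\ge\mu_i-(S^i_j)^{-1/2}.
\]
Thus $J_j\le f^i_j$ for every $i$, which means that $J_j\le K_j$.

\noindent\textbf{Better arms are more likely.}~
Let $p_k$ be the probability that $J_j$ comes from a candidate holding arm $k$. Generate the rewards of each slot by comparing its own sequence of uniform random variables with the mean of its arm. Fix a candidate $x$, all of these variables, and the arms of all other slots.

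Suppose that $x$ is selected after batch $j$ when it holds arm $l$, and replace $l$ by some $k<l$. The upper bounds of $x$ can only increase. The rewards of a candidate affect nothing except its own removal, and the rewards of resting rounds are discarded. By induction on time, all sample counts, thresholds and live sets through batch $j$ are unchanged, so $x$ is still selected. Since the arm of $x$ is uniform, summing over $x$ gives $p_1\ge\cdots\ge p_N$.

We also know that $\sum_{k\le K_j}p_k\ge1-e^{-2L}$. Hence $\Pr[J_j\le m]\ge(1-e^{-2L})\min\{1,m/K_j\}$, which gives the first claim.

\noindent\textbf{Regret.}~
Let $\Phi_{1/\kappa}<R<\infty$. By the first claim and~\eqref{eq:tail}, the resting rounds contribute to $\E[\sum_td_{I_t}]$ at most
\[
\sum_jb_j\,\E[d_{J_{j-1}}]\le\sum_jb_j\,\bar d(K_{j-1})+Te^{-2L}\le R+Te^{-2L}.
\]
On $\Egood$, a slot of bracket $r$ holding arm $k$ is live during batch $j$ only if $k\le F_r(\sigma^r_{j-1})$. The quotas thus limit it to $2\Gamma rR/(\kappa D(k))$ samples in total. The expected number of such slots is at most $18M/r$. By~\eqref{eq:harmonic}, the sampling rounds contribute at most
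\[
P\cdot\frac{36M\Gamma R}\kappa\sum_{k=1}^N\frac{d_k}{D(k)}+2Te^{-2L}
\le\frac{144M\Gamma L^2}\kappa R+2Te^{-2L}\le\frac{\eta R}2+2Te^{-2L},
\]
where the term $2Te^{-2L}$ accounts for the complement of $\Egood$. Finally, $3Te^{-2L}\le3\eta^2/N^2\le\eta R/2$, so the total is at most $(1+\eta)R$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Fix a regular instance and an informed learner with $\E[\Reg]+1\le R$. Evaluate the recursion at $(\kappa,R)$, and set $\eps=\eta/3$ and $\Lambda=512L/\eps^2$. Let $n_k(j)$ be the number of pulls of arm $k$ in the first $j$ batches.

We first show that two close arms are treated alike until one of them is sampled heavily.

\begin{lemma}\label{lem:swap}
Let $J$ be a choice after batch $j$, and let $s\ge0$ satisfy $s(\mu_k-\mu_l)^2\le1/\Lambda$. Then
\[
\Pr[J=k,\ n_k(j)\le s,\ n_l(j)\le s]\le e^\eps\Pr[J=l]+e^{-2L}.
\]
\end{lemma}

\begin{proof}
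We may assume that $k\ne l$. Fix a labelling $\pi$ in which arms $k$ and $l$ have labels $x$ and $y$, and let $\pi'$ exchange these two labels. Draw the rewards of every label in advance. Let $E$ be the event that the learner pulls each of $x$ and $y$ at most $s$ times in the first $j$ batches and then chooses $x$. This event is determined by the learner's randomness, the rewards of the other labels, and the first $\lfloor s\rfloor$ rewards of $x$ and of $y$.

Let $Z$ be the log-likelihood ratio of these data under $\pi$ versus $\pi'$, and let $\gamma=|\mu_k-\mu_l|$. If $s\gamma^2=0$, then $Z=0$. Otherwise, under $\pi$ it is a sum of at most $2s$ independent terms. By regularity, each term lies in $[-4\gamma,4\gamma]$. Its mean is a Bernoulli relative entropy, which is at most $\gamma^2/(3/16)\le6\gamma^2$. So $\E_\pi[Z]\le12/\Lambda\le\eps/2$, and Hoeffding's inequality gives
\[
\Pr_\pi[Z>\eps]\le\exp\Bigl(-\frac{\eps^2}{256s\gamma^2}\Bigr)\le e^{-2L}.
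\]
Hence $\Pr_\pi[E]\le e^\eps\Pr_{\pi'}[E]+e^{-2L}$. Under $\pi'$, the event $E$ implies $J=l$. Averaging over $\pi$ proves the lemma.
\end{proof}

Let $\calG$ be the event that $\sum_td_{I_t}\le R/\eps$. By Markov's inequality, $\Pr[\calG]\ge1-\eps$. The main step shows that no learner outruns the recursion.

\begin{lemma}\label{lem:limit}
For all $i\in[N]$, $0\le j\le B$ and $k\in\{i,\ldots,f^i_j\}$,
\[
\Pr\bigl[\calG\text{ and }\max\{n_i(j),n_k(j)\}>S^i_j/\Lambda\bigr]\le\frac\eps{8Li}.
\]
\end{lemma}

The factor $1/i$ will allow us to sum over all $i$. The main obstacle is that the learner could locate arm $i$ by exclusion, after sampling its neighbors heavily. We therefore track all the neighbors through one weighted count, in a way that loses nothing per batch.

\begin{proof}
Fix $i$ and drop the superscript. The \emph{windows} $W_j\coloneqq\{i,\ldots,f_j\}$ shrink as $j$ grows, and $S_j(\mu_k-\mu_l)^2\le1$ for all $k,l\in W_j$. Write $d(W)=\sum_{l\in W}d_l$. Define the set of arms \emph{exposed} by batch $j$ as
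\[
X_j\coloneqq\{k:\ k\in W_h\text{ and }n_k(h)>S_h/\Lambda\text{ for some }h\le j\}.
\]
Give each arm $k\ge i$ the weight $w_k\coloneqq d_k/(d_i+\cdots+d_k)$, and let $\calQ_j$ be the event that $\sum_{k\in X_j}w_k<1/2$. The event $\calQ_0$ always holds, and $\calQ_j$ implies $\calQ_{j-1}$.

For $k\in W_j$, we have $w_k\ge d_k/d(W_j)$. Since the gaps are sorted, we also have $w_k\ge1/|W_j|$. So on $\calQ_j$, the unexposed arms make up at least half of $W_j$, both in number and in total padded gap. Since $w_i=1$, the event $\calQ_j$ also implies $i\notin X_j$.

\noindent\textbf{A single round.}~
Let $t$ be a round of batch $h$, let $k\in W_{h-1}$, and put
\[
p_{t,k}\coloneqq\Pr[I_t=k,\ k\notin X_{h-1},\ \calQ_{h-1}].
\]
For every $l\in W_{h-1}$, Lemma~\ref{lem:swap} with $s=S_{h-1}/\Lambda$ gives
\[
\Pr[I_t=k,\ k\notin X_{h-1},\ l\notin X_{h-1}]\le e^\eps\Pr[I_t=l]+e^{-2L}.
\]
Sum this over $l\in W_{h-1}$, first with coefficients $1$ and then with coefficients $d_l$. Using $\E[d_{I_t}]\ge1/T$, we get
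\[
\tfrac12|W_{h-1}|\,p_{t,k}\le e^\eps+Ne^{-2L}\le2,\qquad
\tfrac12d(W_{h-1})\,p_{t,k}\le e^\eps\E[d_{I_t}]+2Ne^{-2L}\le2\E[d_{I_t}].
\]
That is,
\begin{equation}\label{eq:round}
p_{t,k}\le\min\left\{\frac4{|W_{h-1}|},\ \frac{4\E[d_{I_t}]}{d(W_{h-1})}\right\}.
\end{equation}

\noindent\textbf{A single update point.}~
Let $\tilde n_k(j)$ count the pulls of arm $k$ in those batches $h\le j$ for which $k\notin X_{h-1}$ and $\calQ_{h-1}$ holds. We claim that, for $j\ge1$ and $k\in W_j$,
\begin{equation}\label{eq:point}
\Pr\Bigl[\calG\text{ and }\tilde n_k(j)>\frac{S_j}{2\Lambda}\Bigr]\le\frac{32\Lambda}{\kappa i}.
\end{equation}
Let $a\le j$ be the last index at which the second term attains the minimum in~\eqref{eq:recursion}, or $a=0$ if there is none. This index is deterministic, and
\[
\tilde n_k(j)=\tilde n_k(a)+\sum_{h=a+1}^j\bigl(\tilde n_k(h)-\tilde n_k(h-1)\bigr),\qquad
S_j=S_a+\sum_{h=a+1}^j\frac{\kappa ib_h}{f_{h-1}}.
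\]
Pair each summand $Y$ of the first sum with the corresponding summand $y$ of the second. We show that every pair satisfies at least one of
\[
\text{(I)}\quad\E[Y]\le\frac{8y}{\kappa i},\qquad\qquad\text{(II)}\quad Y\le\frac{2y}{\eps\kappa}\ \text{ on }\calG.
\]
\begin{itemize}
\item Consider the pair for batch $h$. If $|W_{h-1}|\ge f_{h-1}/2$, then~\eqref{eq:round} gives $\E[Y]\le8b_h/f_{h-1}$, which is~(I). Otherwise $f_{h-1}<2i$, and $Y\le b_h\le2y/\kappa$ gives~(II).
\item Consider the first pair. It vanishes if $a=0$, so let $a\ge1$, in which case $y=\kappa iR/D(f_{a-1})$. Suppose that $d(W_{a-1})\ge D(f_{a-1})/2$. Since the windows shrink, \eqref{eq:round} gives $\E[Y]\le4R/d(W_{a-1})$, which implies~(I). Otherwise $D(f_{a-1})<2(d_1+\cdots+d_{i-1})\le2id_k$. On $\calG$ we have $Y\le R/(\eps d_k)$, which then implies~(II).
\end{itemize}
As $\kappa\ge8\Lambda/\eps$, the summands satisfying~(II) total at most $S_j/(4\Lambda)$ on $\calG$. The others have total expectation at most $8S_j/(\kappa i)$. Markov's inequality now gives~\eqref{eq:point}.

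\noindent\textbf{All update points.}~
For $j\ge1$, we have $\kappa/(2N)\le S_j\le\kappa T$, using $R\ge1$, $D(N)\le2N$ and $f_h\ge i$. Fix $k\ge i$. The indices $j\ge1$ with $k\in W_j$ can be split into at most $1+\log_2(2NT)\le2L$ intervals, on each of which $S_j$ varies by a factor of at most $2$. Let $\calE_k$ be the event that $\calG$ holds and $\tilde n_k(h)>S_h/\Lambda$ for some $h$ with $k\in W_h$. Applying~\eqref{eq:point} at the last index of every interval yields
\[
\Pr[\calE_k]\le\xi\coloneqq\frac{64L\Lambda}{\kappa i}.
\]

\noindent\textbf{Few arms are exposed.}~
Suppose that $k$ first becomes exposed at batch $h$ and that $\calQ_{h-1}$ holds. Then $\tilde n_k(h)=n_k(h)$, so on $\calG$ the event $\calE_k$ occurs.

Now suppose that $\calG$ holds and $\calQ_B$ fails, and let $h$ be the first index at which $\calQ_h$ fails. The observation above applies to every $k\in X_h$, so $\sum_kw_k\mathbf 1[\calE_k]\ge1/2$. By~\eqref{eq:harmonic} and Markov's inequality, this has probability at most $4L\xi$.

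If instead both $\calG$ and $\calQ_B$ hold, then $i\notin X_B$, and $k\in X_B$ implies $\calE_k$. The event in the lemma requires $i\in X_B$ or $k\in X_B$. Its probability is thus at most $(4L+1)\xi\le320L^2\Lambda/(\kappa i)$. This is at most $\eps/(8Li)$ for large $C$, because $L^3\Lambda/\eps=\calO(L^4/\eta^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Point 2)]
Let $K=K_j(\kappa,R)$. We may assume that $m<K$. Take any $i\le m<k\le K$. Then $k\le f^i_j$, so Lemmas~\ref{lem:swap} and~\ref{lem:limit} give
\[
\Pr[J=i\text{ and }\calG]\le e^\eps\Pr[J=k]+e^{-2L}+\frac\eps{8Li}.
\]
Sum over $i\le m$, using $Ne^{-2L}\le\eta/4=3\eps/4$ and $\sum_{i\le N}1/i\le2L$, and add the probability that $\calG$ fails. With $Q\coloneqq\Pr[J\le m]$, we obtain
\[
Q\le e^\eps m\Pr[J=k]+2\eps.
\]
It follows that $m\Pr[J=k]\ge Q-3\eps=Q-\eta$. Summing over $k=m+1,\ldots,K$ gives $m(1-Q)\ge(K-m)(Q-\eta)$. This rearranges to $1-Q\ge(1-\eta)(1-m/K)$.
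\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For the upper bound, let $R$ decrease to $\Phi_{1/\kappa}$ in Point~1 of Theorem~\ref{thm:main}. For the lower bound, take any informed learner, and set $R=\E[\Reg]+1$ and $R'=R/(1-\eta)$. Every pull in batch $j$ is a choice after batch $j-1$. Point~2 and~\eqref{eq:tail} therefore give
\[
R'=\frac1{1-\eta}\sum_t\E[d_{I_t}]\ge\sum_jb_j\,\bar d\bigl(K_{j-1}(\kappa,R)\bigr)\ge\sum_jb_j\,\bar d\bigl(K_{j-1}(\kappa,R')\bigr).
\]
Hence $\Phi_\kappa\le R'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $c=\lceil\kappa^2\rceil$. Since $\ln c=\calO(\log(L/\eta))$, we can choose $L=\calO(\log\frac{NT}{\eta\delta})$ with $L\ge\ln(NcT/\eta)$ and $e^{-2L}\le\delta$. Run Algorithm~\ref{alg:main} with $R=\infty$.

For this budget, the recursion depends on $\lambda$ and $\calB$ only through the products $\lambda b_j$. So $K_j(1/\kappa,\infty)$ on $c\calB$ equals $K_j(c/\kappa,\infty)$ on $\calB$, which is at most $K_j(\kappa,\infty)$ on $\calB$. Combining the two points of Theorem~\ref{thm:main} gives the tail bound. The bound on the simple regret follows from $\E[\Delta_J]=\sum_{m<N}(\Delta_{m+1}-\Delta_m)\Pr[J>m]$.
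\end{proof}

\clearpage
\appendix
\part*{Appendix}

\section*{AI Use Statement}
The results, proofs and text of this paper were produced by a large language model.

\section{Discussion}
The main loss in our results is the factor $\kappa$ in the speed, whose exponents we have not optimized. It would be interesting to find the smallest lengthening factor for which Theorem~\ref{thm:universal} holds. We also leave open whether the exponent $1/4$ in Proposition~\ref{prop:oblivious} is the largest possible.

Our lower bounds require the means to be bounded away from $0$ and $1$. Near these endpoints, a tight recursion would need a confidence radius that depends on the variance. The lower bounds also rely on exchanging two arms, so an extension to linear or contextual bandits would need a substitute for this symmetry.

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}
\begin{proof}
Bracket $r$ has at most $18MN/r$ slots, so there are at most $36MN$ slots in total. By Hoeffding's inequality and a union bound, (a) fails with probability at most $72MNTe^{-8L}$.

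Now fix a bracket $r$. The number of scouts holding arms of rank at most $r$ is binomial with mean at least $8M$. By the Chernoff bound, it is below $M$ with probability at most $e^{-M}$. This handles~(b).

For~(c), sort the slots by their means and break ties at random. If~(c) fails, the $M$ best slots are all scouts. The slots are exchangeable and half of them are scouts, so this has probability at most $2^{-M}$.

For each $m\ge r$, the count in~(d) is binomial with mean at most $18Mm/r$. By the Chernoff bound, it exceeds twice this value with probability at most $e^{-6M}$.

Since $M=8L$, $NT\le e^L$ and $L\ge2$, the total failure probability is at most
\[
72MNTe^{-8L}+N\bigl(e^{-M}+2^{-M}+Ne^{-6M}\bigr)\le576Le^{-7L}+3e^{-4L}\le e^{-2L}.\qedhere
\]
\end{proof}

\section{Batch-Oblivious Regret}\label{app:oblivious}
\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
\noindent\textbf{Upper bound.}~
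Run Algorithm~\ref{alg:main} with $R=\infty$ and with bracket $r=1$ only. Lemmas~\ref{lem:good} and~\ref{lem:progress} remain valid with $P=1$. The bracket never rests. On $\Egood$, every arm pulled in batch $j$ thus has rank at most $F_1(\sigma^1_{j-1})\le f^1_{j-1}(1/\kappa,\infty)$. The complement of $\Egood$ contributes at most $Te^{-2L}\le1$ to the expected regret.

\noindent\textbf{Lower bound.}~
Fix $x\in(0,1/4]$, so that $\mu^x$ is regular. Take $i=1$ and $R=\infty$. Let $(S_j,f_j)$ be the recursion for $\mu$ at speed $4\kappa$, and let $(S'_j,f'_j)$ be the recursion for $\mu^x$ at speed $\kappa$.

Consider a batch $j$ with $\Delta_{f_{j-1}}\ge x$. Then $f_{j-1}\ge2$, and $x\le S_h^{-1/2}$ for all $h\le j-1$. We show by induction that $S'_h\le S_h/4$ and $f'_h\ge f_h$ for these $h$. The first inequality holds for $h=0$. If it holds for $h$, then every arm $k\le f_h$ has gap at most
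\[
\Delta_k+x\le2S_h^{-1/2}\le(S'_h)^{-1/2}
\]
in $\mu^x$. So $f'_h\ge f_h$, which in turn gives $S'_{h+1}\le S_{h+1}/4$.

Hence $f'_{j-1}\ge2$. Since $f^i_{j-1}\ge i$ always holds, we get $K_{j-1}(\kappa,\infty)\ge2$ for $\mu^x$. By Theorem~\ref{thm:main}, every pull in batch $j$ is suboptimal with probability at least $1/4$, and a suboptimal pull costs at least $x$.

Let $\tau(x)$ be the total length of the batches with $\Delta_{f_{j-1}}\ge x$. We have shown that $\OPT(\mu^x,\calB)\ge x\tau(x)/4$. Writing $V=\sup_{0<x\le1/4}\OPT(\mu^x,\calB)$, we conclude that
\[
U_{4\kappa}(\mu,\calB)=\int_0^{1/4}\tau(x)\,dx\le\int_0^1\min\Bigl\{T,\frac{4V}x\Bigr\}\,dx\le1+4V\ln T\le1+4LV.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oblivious}}
\begin{proof}
Let $n$ be a large integer, and set $\ell=\lceil\ln n\rceil$, $N=2\ell^7$ and $T=n^4$. We may take $\eta=1/2$ and $L=5\ell$, so that $\kappa=\calO(\ell^4)$. Let $\mu_1=3/4$, let arms $2,\ldots,N/2$ have gap $1/n$, and let the remaining arms have gap $1/2$. For a large integer constant $C_0$, put $b_1=(C_0\ell)^2$ and $b=C_0N\ell n^2$. The two structures are
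\[
\calB=(b_1,\ b,\ T-b_1-b),\qquad\calB'=(b_1,\ b,\ b,\ T-b_1-2b).
\]

\noindent\textbf{Informed learners.}~
By Hoeffding's inequality and a union bound, each selection below fails with probability at most $1/T$ when $C_0$ is large.

On $\calB$, sample all arms equally in the second batch, and commit to the empirically best one. This gives $\OPT(\mu,\calB)=\widetilde\calO(n^2)$.

On $\calB'$, use the first batch to sample $C_0\ell$ random arms $C_0\ell$ times each. This finds an arm of gap at most $1/n$. In the second batch, sample every arm $C_0\ell$ times, which identifies the top half, and spend the other rounds on the arm already found. In the third batch, sample the top half equally, and then commit to the empirically best arm. This gives
\[
\OPT(\mu,\calB')\le b_1+C_0N\ell+2b/n+3=\widetilde\calO(n).
\]

\noindent\textbf{Oblivious learners.}~
A batch-oblivious learner behaves identically in the first two batches of $\calB$ and $\calB'$. If its expected regret in these batches exceeds $n^2-1$, it loses a factor of $\widetilde\Omega(n)$ on $\calB'$.

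Otherwise, apply Point~2 of Theorem~\ref{thm:main} to the structure $(b_1,b)$ with $R=n^2$. For large $n$, we have $S^1_1\le\kappa b_1/N\le1$, so $f^1_1=N$. Since $D(N)\ge N/4$, the second term of~\eqref{eq:recursion} gives $S^1_2\le4\kappa n^2/N\le n^2$. Hence $K_2\ge2$.

Every pull in the last batch of $\calB$ is a choice after batch $2$, so it is suboptimal with probability at least $1/4$. The expected regret on $\calB$ is therefore $\Omega(T/n)=\Omega(n^3)$. This is again a loss of $\widetilde\Omega(n)=\widetilde\Omega(T^{1/4})$.
\end{proof}

\section{Best-Arm Identification}\label{app:identification}
\subsection{Proof of Theorem~\ref{thm:capacity}}
\begin{proof}
Take $R=\infty$, and write $S_j=S^1_j$ and $f_j=f^1_j$. Since $f^i_j\ge i$, we have $K_j=1$ if and only if $f_j=1$. The quantity $x_j\coloneqq S_j/H+1/N$ satisfies
\[
x_0=\frac1N,\qquad x_j=x_{j-1}+\frac{\lambda b_j}{Hf_{j-1}}.
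\]

\noindent\textbf{Upper bound.}~
Let $\lambda=1/\kappa$, and suppose that $f_B\ge2$, so that $f_j\ge2$ for all $j$. Since $H(\mu)\le H$, we have $f_jS_j\le H\Delta_{f_j}^2S_j\le H$. Thus
\[
1/f_j\ge\max\{1/N,\ S_j/H\}\ge x_j/2.
\]
For $j=B$, this gives $x_B\le1$. It also gives $x_j\ge x_{j-1}(1+b_j/(2\kappa H))$, and therefore $x_B\ge e^{\Capa_\calB(2\kappa H)}/N>1$. This contradiction shows that $K_B=1$, and Point~1 of Theorem~\ref{thm:main} applies.

\noindent\textbf{Lower bound.}~
Let $\lambda=\kappa$, $\mu_1=3/4$ and $\Delta_k=\sqrt{k/H}$ for $k\ge2$. This instance has $H(\mu)=H$, and it is regular because $H\ge4N$. We have $F_1(s)=\min\{N,\max\{1,\lfloor H/s\rfloor\}\}$, so
\[
1/f_j\le\max\{1/N,\ 2S_j/H\}\le2x_j.
\]
Hence $x_j\le x_{j-1}(1+2\kappa b_j/H)$, and $x_B\le e^{\Capa_\calB(H/(2\kappa))}/N\le1/2$. This gives $S_B\le H/2$, so $K_j\ge2$ for all $j$. Point~2 of Theorem~\ref{thm:main} with $m=1$ finishes the proof.
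\end{proof}

\subsection{Proof of Corollary~\ref{cor:doubling}}
\begin{proof}
Let $\beta=\ln(1+\alpha)\ge\ln2$.

\noindent\textbf{Upper bound.}~
Put $z=2\kappa H$, $y_0=0$, $y_j=\ln(1+t_j/z)$ and $g_j=y_j-y_{j-1}$. Since the hardness is at most $\alpha$ and $z\ge1$, we have $g_j\le\beta$. Also, $b_j/z=e^{y_j}(1-e^{-g_j})$. The function $g\mapsto\ln(1+e^{y_j}(1-e^{-g}))$ is concave on $[0,\beta]$ and vanishes at $0$. Therefore,
\[
\ln\Bigl(1+\frac{b_j}z\Bigr)\ge\frac{g_j}\beta\ln\bigl(1+e^{y_j}(1-e^{-\beta})\bigr)\ge\frac{g_j}\beta(y_j-\ln2)_+.
\]
Summing over $j$ gives
\[
\Capa_\calB(z)\ge\frac1\beta\int_0^{y_B}(u-\ln2)_+\,du=\frac{(y_B-\ln2)_+^2}{2\beta}.
\]
If $T\ge2z\Pi$, then $y_B-\ln2>\sqrt{2\beta\ln N}$, and so $\Capa_\calB(z)>\ln N$.

\noindent\textbf{Lower bound.}~
Put $z=H/(2\kappa)$ and $y=\ln(T/z)$. For the geometric structure, $b_{B-r}/z\le e^{y-r\beta}$. Using $\ln(1+e^u)\le u_++e^{-|u|}$ and the convexity of $u\mapsto u_+$, we get
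\[
\Capa_\calB(z)\le\sum_{r\ge0}(y-r\beta)_++\frac2{1-e^{-\beta}}
\le\frac1\beta\int_{-\infty}^{y+\beta/2}u_+\,du+4=\frac{(y+\beta/2)_+^2}{2\beta}+4.
\]
Since $e^5<150$, the assumption on $T$ gives $y\le\sqrt{2\beta\ln N}-\beta-5$. As $\sqrt{10\beta}\le5+\beta/2$, it follows that
\[
y+\beta/2\le\sqrt{2\beta\ln N}-\sqrt{10\beta}\le\sqrt{2\beta(\ln N-5)}.
\]
Hence $\Capa_\calB(z)\le\ln N-1\le\ln(N/2)$.
\end{proof}

\end{document}
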